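# Normal Approximation and Its Limits for Randomization Tests under Covariates Fine Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finely balanced selection imitates an experiment that chooses at random among the finely balanced ways of dividing the same $N$ samples into treatment and control. We ask when the randomization test of that experiment, for the difference in means, agrees with the normal test based on the residuals of an additive regression. Let $\gamma$ be the largest absolute residual divided by the Euclidean norm of the residuals. For two covariates with $k$ levels in total and any fixed control-to-treatment ratio $\kappa$, the two distribution functions differ by $O(k\gamma)$, however the levels intersect. This bound is tight, and when $\gamma=O(N^{-1/2})$ it permits $k=o(\sqrt N)$. For $\kappa=1$ we prove a second bound, $O(\sqrt R+\gamma)$, where $R$ is the largest effective resistance in the network of levels and $R\log k$ is assumed to be below an absolute constant. For the same $\gamma$, it permits well-connected selections with $k=o(N/\log N)$. The second bound is false for every $\kappa\ge2$. For three covariates and $\kappa=1$, the agreement can fail with logarithmically many levels.

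## 1. Introduction

In an observational study, treatment and control samples are selected so that the comparison between them resembles a randomized experiment. Fine balance, due to Rosenbaum, Ross and Silber [23], asks that each nominal covariate have the same distribution in the two selected groups. Hochbaum, Levin and Rao [11] studied the complexity of finding such selections. Their $\kappa$-FBS problem seeks a largest treatment selection $S$, together with a control selection $S'$, such that every level of every covariate holds $\kappa$ times as many samples of $S'$ as of $S$.

A solution to $\kappa$-FBS comes without matched pairs or strata within which labels could be permuted. This raises the question studied here: *what is the randomization distribution of the experiment that a finely balanced selection imitates?*

We first fix notation. Let $U=S\cup S'$ be the pooled samples of a $\kappa$-finely balanced selection, and let $N=|U|$. Levels that do not meet $U$ are discarded, and $k$ is the total number of remaining levels over all covariates. Put $p=1/(\kappa+1)$ and $w=p(1-p)$.

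**Definition 1.1 (split).** A *split* is a vector $x\in\{0,1\}^U$ with $\sum_{e\in L}x_e=p|L|$ for every level $L\subseteq U$ of every covariate.

The splits are the $\kappa$-finely balanced relabelings of $U$, and the indicator of $S$ is one of them. Let $y\in\mathbb R^U$ be a fixed vector of outcomes, ranks or other scores. The *randomization test* compares the observed difference between the treatment and control means of $y$ with the same difference under a uniformly random split.

Let $r$ be the residual vector of the least squares regression of $y$ on the indicators of the levels. We assume $r\ne0$, and define

$$X=\langle r,x\rangle,\qquad s=\sqrt w\,\|r\|_2,\qquad \gamma=\frac{\|r\|_\infty}{\|r\|_2}.$$

Both $r$ and $x-p\mathbf 1$ are orthogonal to all level indicators. The difference in means is therefore $\langle y,x-p\mathbf 1\rangle/(wN)=X/(wN)$. The *regression test* treats $X/s$ as standard normal, and needs only one least squares computation. With $\Phi$ the standard normal distribution function, write

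$$d(Y)=\sup_{a\in\mathbb R}|\Pr(Y\le a)-\Phi(a)|.$$

The one-sided significance levels of the two tests differ by at most $d(X/s)$, where $x$ is a uniformly random split. This is the quantity we bound.

The uniform distribution on splits is the exact null distribution when treatment is randomized in that way. It is also exact, conditionally on the level counts, when $U$ is fixed in advance and treatments are independent with log-odds additive in the covariates [22]. If $U$ was produced by an algorithm that read the treatment labels, then regarding $U$ as fixed is a further modeling assumption [19]. Our theorems concern the uniform distribution and do not address that assumption.

### 1.1. Related literature

For one covariate, a random split is a stratified random sample. Its mean and variance are explicit, and combinatorial central limit theorems apply [3, 25]. When the number of levels is fixed, the question belongs to the classical theory of conditional limit theorems [12]. A square-root restriction on the dimension is familiar from the asymptotics of exponential families [20]. Exact sign-flip tests for fixed-effect regressions are developed in [10], with a different reference distribution.

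For two covariates, splits are subgraphs with prescribed degrees in a bipartite multigraph. When $\kappa=1$ they correspond to Eulerian orientations. Counting them is #P-hard [17], although they can be sampled approximately in polynomial time [15].

The closest work is on the asymptotic enumeration of such objects by Fourier inversion. Barvinok and Hartigan [2] treat complete host graphs. Isaev, Iyer and McKay [13] treat orientations of graphs with polynomial degrees and strong expansion. Isaev, McKay and Zhang [14] count Eulerian orientations of graphs with good expansion and degrees above $\log^8k$. These papers obtain precise counts, which we do not attempt. Section 4 starts from the same Fourier integral, but needs no expansion and admits degrees of order $\log k$. Section 3 makes no assumption on the graph.

Michelen and Sahasrabudhe [16] derive normal approximation from zero-free regions, and Alimohammadi et al. [1] obtain such regions under a bounded number of partition constraints. One step of Section 3 follows this approach. It centers and scales by the exact mean and variance, which are not explicit for two covariates. Most of Section 3 is devoted to estimating them. For a single counting constraint, the corresponding estimates of inclusion probabilities are due to Hájek [9].

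### 1.2. Contributions

For two covariates and any fixed $\kappa$, we prove that $d(X/s)=O(k\gamma)$. Levels may be small, and level intersections may be empty or very unequal in size. The main ingredient is an inequality for the treatment probabilities of individual samples (Lemma 3.6). It plays the role that Foster's theorem [8] plays for electrical networks.

For $\kappa=1$ we go beyond the resulting limit of $\sqrt N$ levels. View every sample as a unit resistor joining its two levels. Let $R$ be the largest effective resistance between two levels in the same component. We prove that $d(X/s)=O(\sqrt R+\gamma)$ whenever $R\log k$ is below an absolute constant. There are selections with $R=O(k/N)$, so this covers examples with any $k=o(N/\log N)$.

We then show that the terms $k\gamma$ and $\sqrt R$ cannot be improved. We also show that the ratio $\kappa=1$ is special. For every $\kappa\ge2$, the regression test can have a diverging bias just beyond $\sqrt N$ levels, even when $R\log k\to0$. With three covariates and $\kappa=1$, logarithmically many levels can leave only two splits. To our knowledge, neither upper bound was known. Table 1 summarizes the results.

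**Table 1.** When $d(X/s)\to0$, for fixed $\kappa$ and scores with $\gamma=O(N^{-1/2})$.

| Setting | Guaranteed | Can fail |
|---|---|---|
| Two covariates, any $\kappa$ | $k=o(\sqrt N)$ | $k=\Theta(\sqrt N)$ |
| Two covariates, $\kappa\ge2$, $R\log k\to0$ | $k=o(\sqrt N)$ | $k/\sqrt N\to\infty$, however slowly |
| Two covariates, $\kappa=1$, $R\log k\to0$ | always | never |
| Three covariates, $\kappa=1$ | not addressed | $k=3\log_2(N+2)$ |

### 1.3. Paper overview

Section 2 represents splits as flows. Section 3 treats two covariates with any ratio, and Section 4 treats the ratio one. The lower bounds are in Section 5. Appendix A states the analytic tools that we use.

## 2. Preliminaries

Until Section 5.3 there are two covariates. Following the network representation in [11], let $G=(V,U)$ have a node for each level, so that $|V|=k$. Each sample is an arc from its level under covariate 1 to its level under covariate 2.

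For $x\in\mathbb R^U$, let $\partial x\in\mathbb R^V$ be outflow minus inflow. For $\theta\in\mathbb R^V$ and $e=(u,v)$, let $\nabla\theta_e=\theta_u-\theta_v$. Then $\langle\nabla\theta,x\rangle=\langle\theta,\partial x\rangle$. Thus *gradients* $\nabla\theta$ are orthogonal to *circulations*, the vectors with $\partial x=0$. The residual $r$ is a circulation, and $\mathbf 1$ is a gradient.

With $b=\partial(p\mathbf 1)$, the splits are the integer points of

$$\mathcal P=\{x\in[0,1]^U:\partial x=b\}.$$

By total unimodularity, $\mathcal P$ is their convex hull. Since $p\mathbf 1\in\mathcal P$, every sample is treated in some split and is a control in another.

By the Dirichlet principle, $R$ is the least number such that

$$|\theta_u-\theta_v|^2\le R\,\|\nabla\theta\|_2^2 \tag{2.1}$$

for all $\theta$ and all $u,v$ in a common component. The inequality extends to complex $\theta$.

We will compare two flows through their difference. Given positive arc weights $a_e$, write $a^x=\prod_e a_e^{x_e}$ and

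$$Z(c)=\sum_{x\in\{0,1\}^U:\ \partial x=c}a^x .$$

For $H\subseteq U$, a vector $\xi\in\{\pm1\}^H$ is an *orientation* of $H$, in which the arcs with $\xi_e=-1$ are reversed. Let $O_H(c)$ count the orientations with $\partial\xi=c$. Those with $\partial\xi=0$ are *Eulerian*.

A pair $x,x'\in\{0,1\}^U$ is determined by the set $I$ on which both equal 1, the set $H$ on which they differ, and the orientation $x-x'$ of $H$. Identifying sets with their indicators, we get

$$Z(c)Z(c')=\sum_{\substack{I\cap H=\emptyset\\ \partial(2I+H)=c+c'}}a^{2I+H}\,O_H(c-c'). \tag{2.2}$$

If $c+c'=2b$, every $H$ in this sum has even degrees.

Finally, $\delta_{uv}\in\mathbb Z^V$ denotes the unit vector at $u$ minus the unit vector at $v$. We write $\operatorname{logit}m=\log(m/(1-m))$, applied coordinatewise to vectors.

## 3. Two covariates with any ratio $\kappa$

In this section $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

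**Theorem 3.1.** *For every $\kappa$-finely balanced selection on two covariates, and all scores with $r\neq0$,*

$$d(X/s)\le C\,k\gamma .$$

We scale the scores so that $\|r\|_\infty=1$. The claim then reads $d(X/s)\le Ck/s$. Let $\mu$ and $\sigma^2$ be the mean and variance of $X$, and let $\Lambda(z)=\log\mathbb E e^{zX}$. We first bound the higher cumulants in terms of $\sigma$. We then show that $\mu$ is close to $0$ and $\sigma$ is close to $s$.

### 3.1. The higher cumulants

The first lemma is a form of the Cartier–Foata factorization [5], and we prove it by Wilson's cycle popping [28]. Two parallel edges count as a simple cycle.

**Lemma 3.2.** *Let $H$ have even degrees. There are weights $\omega(\mathcal C)\ge0$ on the partitions $\mathcal C$ of $H$ into undirected simple cycles with the following property. For each Eulerian orientation, the partitions whose cycles are all directed have total weight 1.*

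*Proof.* Fix an Eulerian orientation. A *stack system* is a linear order, at each node, of the edges leaving it. There are $\prod_v(\deg_H(v)/2)!$ stack systems. A partition into directed simple cycles is *compatible* with a stack system if some listing of its cycles induces the given order at every node.

We claim that each stack system has exactly one compatible partition. If $H\neq\emptyset$, following first edges from any non-isolated node leads to a directed simple cycle $D$ of first edges. Removing $D$ leaves an Eulerian orientation. Listing $D$ first and using induction proves existence.

For uniqueness, take any compatible listing and consider its earliest cycle that meets a node of $D$. At each node of $D$ that it visits, this cycle uses the first edge. Hence it follows $D$ and equals $D$. Remove $D$ and use induction again.

Now let $\mathcal C$ be a partition whose cycles are all directed. A stack system compatible with $\mathcal C$ amounts to an order, at each node, of the cycles through that node, with all these orders induced by one listing. The number $n(\mathcal C)$ of such families does not depend on the directions of the cycles. Take $\omega(\mathcal C)=n(\mathcal C)/\prod_v(\deg_H(v)/2)!$. ∎

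**Lemma 3.3.** *The function $\Lambda$ is analytic for $|z|<1/k$, and there*

$$\Lambda'(z)=\mu+\sigma^2z+\sum_{j\ge2}c_jz^j,\qquad |c_j|\le j\,k^{j-1}\sigma^2 .$$

*Proof.* Let $z=t+i\tau$ and $a_e=e^{tr_e}$. Group pairs of splits as in (2.2) and apply Lemma 3.2. This gives

$$\Big|\sum_{x\text{ split}}e^{z\langle r,x\rangle}\Big|^2=\sum_{I,H}a^{2I+H}\sum_{\mathcal C}\omega(\mathcal C)\prod_{D\in\mathcal C}2\cos(\tau r_D),$$

where $r_D$ is the signed sum of $r$ around $D$. A simple cycle has at most $k$ edges, so $|r_D|\le k$. The right side is therefore positive for $|\tau|<1/k$, and nonincreasing for $0\le\tau<1/k$. Hence $\Lambda$ is analytic in the disc, and

$$\operatorname{Im}\Lambda'(t+i\tau)=-\frac{\partial}{\partial\tau}\operatorname{Re}\Lambda(t+i\tau)\ge0$$

in its upper half.

We finish with Rogosinski's coefficient argument [21]. The Taylor coefficients of $\Lambda'$ are real, with $c_1=\sigma^2$. For $0<\rho<1/k$ and $j\ge1$,

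$$c_j\rho^j=\frac2\pi\int_0^\pi\operatorname{Im}\Lambda'(\rho e^{i\phi})\sin(j\phi)\,d\phi .$$

Since $|\sin j\phi|\le j\sin\phi$ on $[0,\pi]$, we obtain $|c_j|\rho^j\le j\sigma^2\rho$. Let $\rho\to1/k$. ∎

### 3.2. Two inequalities for orientations

We use the familiar device of pairing the edges at each node; see, for example, [24]. Declare some nodes of a multigraph $H$ to be *terminals*, and suppose all other nodes have even degree. A *pairing* groups the edges at each nonterminal into pairs. It divides $H$ into *strands*. A strand is either a trail with both ends at terminals or a closed trail that avoids the terminals.

An orientation that is balanced at all nonterminals directs every strand for exactly $\prod(\deg_H(v)/2)!$ pairings, the product being over the nonterminals. Therefore, for $c$ supported on the terminals,

$$O_H(c)\prod\big(\deg_H(v)/2\big)!=\sum_{\text{pairings}}\#\{\text{ways to direct the strands with net outflow }c\}. \tag{3.1}$$

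The case $u_1=u_2$ of the next lemma also follows from (2.2) and [6, Theorem 1.11].

**Lemma 3.4.** *For all nodes $u_1,u_2,v$ and all $c\in\mathbb Z^V$,*

$$Z(c+\delta_{u_1v})\,Z(c+\delta_{vu_2})\le Z(c)\,Z(c+\delta_{u_1u_2}).$$

*The same holds in every subgraph of $G$.*

*Proof.* We may assume $v\notin\{u_1,u_2\}$. By (2.2), it suffices to show that

$$O_H(\delta_{u_1v}+\delta_{u_2v})\le O_H(\delta_{u_1u_2})$$

for every $H$. Assume the left side is positive.

Attach new leaves $u_1'$ to $u_1$ and $u_2'$ to $u_2$. All original nodes now have even degree. The two sides count the orientations of the enlarged graph with net outflows $\delta_{u_1'v}+\delta_{u_2'v}$ and $\delta_{u_1'u_2'}$, respectively.

Apply (3.1) with terminals $u_1',u_2',v$. A pairing that joins the two leaves by a strand contributes nothing to the first count. In any other pairing, each leaf is joined to $v$. The directions of these two strands are then forced and all other directions are free, so the pairing contributes equally to both counts. ∎

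Foster's theorem says that the effective resistances of the edges of a connected graph on $k$ nodes sum to $k-1$. The next lemma is a counterpart for orientations.

**Lemma 3.5.** *If $H\subseteq U$ has even degrees, then*

$$\sum_{e=(u,v)\in H}\Big(1-\frac{O_H(2\delta_{uv})}{O_H(0)}\Big)\le2k .$$

*Proof.* Choose a uniformly random Eulerian orientation. Independently at each node, choose a uniformly random bijection from entering edges to leaving edges. These choices divide $H$ into directed closed trails.

Fix $e$, and take its two ends $u,v$ as terminals. The bijections at the other nodes define a pairing. Call a strand a *link* if it joins $u$ to $v$. The number of links is an even number $2J_e$, and $e$ is one of them.

Suppose a pairing has $n$ other strands. Its probability is proportional to $2^n\binom{2J_e}{J_e}$, the number of Eulerian ways to direct its strands. The number of ways with net outflow $2\delta_{uv}$ is $2^n\binom{2J_e}{J_e+1}$. By (3.1),

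$$1-\frac{O_H(2\delta_{uv})}{O_H(0)}=\mathbb E\,\frac1{J_e+1}. \tag{3.2}$$

From now on, heads and tails refer to the random orientation. Let $f_e$ be the length of the trail segment that begins with $e$ and stops at the first return to the tail of $e$. Let $g_e$ be the length of the segment that ends with $e$ and begins at the preceding visit to the head of $e$. Let $N_e$ be the total length of the closed trails that visit at least one end of $e$.

For a fixed node, the sum of $f_e$ over its leaving edges is the total length of the closed trails through that node. This total is at most $N_e$ for each of those edges. The same holds for $g_e$ and the entering edges. Thus, for every outcome,

$$\sum_{e\in H}\frac{f_e+g_e}{N_e}\le2k. \tag{3.3}$$

Now condition on the pairing associated with $e$ and on the direction of $e$, say from $u$ to $v$. This fixes $J_e$. It also fixes $N_e$, which is the total length of the strands with ends in $\{u,v\}$. We show that each such strand is counted in $f_e+g_e$ at least $1/(J_e+1)$ times in expectation.

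* The link $e$ is counted twice.
* Each of the two segments contains exactly one link besides $e$. By symmetry among the other links, each of them is counted $2/(2J_e-1)\ge1/(J_e+1)$ times in expectation.
* Consider a strand from $v$ to $v$, and condition also on all directions. At each arrival at $v$, the forward segment takes a uniformly random unused leaving edge. It contains the strand exactly when it takes that strand before any of the $J_e$ links leaving $v$. This has probability $1/(J_e+1)$.
* In the same way, a strand from $u$ to $u$ lies in the backward segment with probability $1/(J_e+1)$.

Hence $\mathbb E[(f_e+g_e)/N_e]\ge\mathbb E[1/(J_e+1)]$. Combining this with (3.2) and (3.3) proves the lemma. ∎

### 3.3. Treatment probabilities

For $\lambda\in\mathbb R^U$, let $m(\lambda)$ be the mean of a split drawn with probability proportional to $e^{\langle\lambda,x\rangle}$. All its coordinates lie in $(0,1)$. Without balance constraints, the log-odds of these coordinates would equal $\lambda$. The constraints change them by a gradient and by an error that is small in total.

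**Lemma 3.6.** *Let $m=m(\lambda)$. There is $\theta\in\mathbb R^V$ such that $\Delta=\lambda+\nabla\theta-\operatorname{logit}m$ satisfies*

$$1-m_e\le e^{\Delta_e}\le\frac1{m_e}\quad\text{for all }e, \tag{3.4}$$

$$\sum_e m_e(1-m_e)\big(1-e^{-|\Delta_e|}\big)\le2k. \tag{3.5}$$

*Proof.* Start with $a_e=e^{\lambda_e}$, and put $Q(u,v)=Z(b+\delta_{uv})/Z(b)$. By Lemma 3.4, the product of $Q$ along any closed sequence of nodes is at most $Q(u,u)=1$. Consider the difference constraints $\theta_u-\theta_v\le-\log Q(u,v)$, one for each pair with $Q(u,v)>0$. They have no negative cycle, so they have a solution $\theta$.

Replace $a_e$ by $\exp(\lambda_e+\nabla\theta_e)$. This multiplies $Z(c)$ by $e^{\langle\theta,c\rangle}$ and leaves the distribution on splits unchanged. We now have

$$Z(b+\delta_{uv})\le Z(b)\qquad\text{for all }u,v. \tag{3.6}$$

Fix $e=(u,v)$, and let $B_j$ be the value of $Z(b+j\delta_{uv})$ in the graph $G-e$. Then

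$$Z(b+j\delta_{uv})=B_j+a_eB_{j-1},\qquad m_e=\frac{a_eB_{-1}}{Z(b)},\qquad 1-m_e=\frac{B_0}{Z(b)} .$$

In particular, $B_0$ and $B_{-1}$ are positive, and $e^{\Delta_e}=B_0/B_{-1}$. By (3.6), $a_eB_0\le Z(b)$ and $B_{-1}\le Z(b)$. Thus $m_e\le a_e\le1/(1-m_e)$, which is (3.4).

Put $\alpha_e=B_1/B_0$ and $\beta_e=B_{-2}/B_{-1}$. Lemma 3.4 in $G-e$, with $u_1=u_2$, gives $B_{j-1}B_{j+1}\le B_j^2$. Hence $\alpha_e\le e^{\Delta_e}$ and $\beta_e\le e^{-\Delta_e}$. It follows that

$$Z(b+\delta_{uv})=\alpha_eB_0+a_ee^{\Delta_e}B_{-1}\ge\alpha_eZ(b),$$

$$Z(b-\delta_{uv})=e^{-\Delta_e}B_0+a_e\beta_eB_{-1}\ge\beta_eZ(b).$$

By (3.6), both $\alpha_e$ and $\beta_e$ are at most 1. Therefore $\alpha_e\beta_e\le e^{-|\Delta_e|}$.

Now consider only the pairs $x,x'$ that differ at $e$. Their total weight in $Z(b)^2$ is $2a_eB_0B_{-1}$. Their total weight in $Z(b+\delta_{uv})Z(b-\delta_{uv})$ is $a_e(B_0B_{-1}+B_1B_{-2})$. Subtracting, and grouping the pairs as in (2.2), we get

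$$Z(b)^2\,m_e(1-m_e)(1-\alpha_e\beta_e)=\sum_{\substack{I\cap H=\emptyset,\ e\in H\\ \partial(2I+H)=2b}}a^{2I+H}\big(O_H(0)-O_H(2\delta_{uv})\big).$$

Sum over $e$. By Lemma 3.5 and (2.2), the right sides add up to at most $2kZ(b)^2$. This proves (3.5). ∎

If $m_e\in[p/2,3/4]$, then (3.4) gives $|\Delta_e|\le C$. So (3.5) implies

$$\sum_{e:\ p/2\le m_e\le3/4}|\Delta_e|\le Ck. \tag{3.7}$$

Some samples may have treatment probabilities very close to 0 or 1, and (3.5) says little about them. The next proof handles them separately.

**Lemma 3.7.** *For every real $t$,*

$$|\Lambda'(t)-s^2t|\le C(k+s^2t^2).$$

*Proof.* Put $M=k+s^2t^2$, $m=m(tr)$ and $\eta=m-p\mathbf 1$. Then $\eta$ is a circulation, $\|\eta\|_\infty\le1$, and $\Lambda'(t)=\langle r,\eta\rangle$.

We first show that $\|\eta\|_2^2\le CM$. The point $\bar m=p\mathbf 1+\eta/2$ of $\mathcal P$ has all coordinates in $[p/2,3/4]$, so it lies in the relative interior. By Fact A.1, $\bar m=m(\bar\lambda)$ for some $\bar\lambda$, and $\langle\bar\lambda-tr,\bar m-m\rangle\ge0$. Since $\bar m-m=-\eta/2$, this says that $\langle\bar\lambda,\eta\rangle\le t\langle r,\eta\rangle$.

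Apply Lemma 3.6 and (3.7) to $\bar\lambda$. Gradients, including constant vectors, are orthogonal to $\eta$. Hence

$$t\langle r,\eta\rangle\ge\langle\operatorname{logit}\bar m-(\operatorname{logit}p)\mathbf 1,\eta\rangle-Ck\ge2\|\eta\|_2^2-Ck,$$

where the last step uses that the derivative of logit is at least 4. Also $t\langle r,\eta\rangle\le\frac12t^2\|r\|_2^2+\frac12\|\eta\|_2^2$. We conclude that

$$\|\eta\|_2^2\le CM,\qquad t\langle r,\eta\rangle\le CM. \tag{3.8}$$

Next apply Lemma 3.6 to $\lambda=tr$, and define

$$h=tr+\nabla\theta-(\operatorname{logit}p)\mathbf 1=\operatorname{logit}m-(\operatorname{logit}p)\mathbf 1+\Delta .$$

The vector $h-tr$ is a gradient. Call $e$ *good* if $|\eta_e|\le p/2$, and *bad* otherwise. By (3.8), at most $CM$ arcs are bad.

For a good arc, Taylor's theorem gives $|h_e-\eta_e/w|\le|\Delta_e|+C\eta_e^2$. By (3.7) and (3.8),

$$\sum_{e\text{ good}}|h_e-\eta_e/w|\le CM,\qquad\text{and hence}\qquad\sum_{e\text{ good}}\eta_eh_e\ge-CM. \tag{3.9}$$

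For a bad arc, (3.4) gives

$$\log m_e\le h_e+\operatorname{logit}p\le-\log(1-m_e).$$

Thus $h_e\ge-C$ if $\eta_e>0$, and $h_e\le C$ if $\eta_e<0$. In both cases $\eta_eh_e\ge\frac p2|h_e|-C$. On the other hand, $\langle\eta,h\rangle=t\langle\eta,r\rangle\le CM$. Together with (3.9) and the bound on the number of bad arcs, this yields $\sum_{e\text{ bad}}|h_e|\le CM$.

Consequently $\|\eta-wh\|_1\le CM$. Since $r$ is a circulation, $w\langle r,h\rangle=s^2t$. Therefore

$$|\Lambda'(t)-s^2t|=|\langle r,\eta-wh\rangle|\le CM. \qquad ∎$$

### 3.4. Proof of Theorem 3.1

We may assume that $k/s$ is below a small constant depending on $\kappa$, since otherwise the bound is trivial. Lemma 3.7 at $t=0$ gives

$$|\mu|\le Ck. \tag{3.10}$$

For $|z|\le1/(5k)$, Lemma 3.3 gives

$$|\Lambda'(z)-\mu-\sigma^2z|\le3k\sigma^2|z|^2,\qquad \big|\Lambda(z)-\mu z-\tfrac12\sigma^2z^2\big|\le\tfrac54k\sigma^2|z|^3 .$$

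Compare the first estimate with Lemma 3.7 at $t=1/s$. We get $|\sigma^2-s^2|/s\le Ck+3k\sigma^2/s^2$, and so

$$|\sigma^2/s^2-1|\le Ck/s. \tag{3.11}$$

Let $T=\sigma/(5k)$, which is at least 1. By the second estimate, for $|t|\le T$ the characteristic function of $(X-\mu)/\sigma$ equals $\exp(-t^2/2+E(t))$, where

$$|E(t)|\le\frac{5k|t|^3}{4\sigma}\le\frac{t^2}4 .$$

It therefore differs from $e^{-t^2/2}$ by at most $C(k/\sigma)|t|^3e^{-t^2/4}$. Fact A.3 gives $d((X-\mu)/\sigma)\le Ck/\sigma$. By (3.10) and (3.11), changing the centering to $0$ and the scale to $s$ adds at most $Ck/s$. ∎

## 4. Two covariates with ratio $\kappa=1$

In this section all constants are absolute.

**Theorem 4.1.** *There are constants $c_0,C>0$ with the following property. For every finely balanced selection on two covariates with $\kappa=1$ and $R\log k\le c_0$, and all scores with $r\ne0$,*

$$d(X/s)\le C\big(\sqrt R+\gamma\big).$$

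We write the characteristic function as an integral over a torus. Near the origin, the integrand is log-concave and can be estimated directly. The main task is to show that the rest of the torus is negligible, using only the bound on $R$.

### 4.1. The integral formulation

Scale the scores so that $\|r\|_2=1$. Then $\xi=2x-\mathbf 1$ is a uniformly random Eulerian orientation of $G$, and $X/s=\langle r,\xi\rangle$.

Choose a root in each component. Let $\Theta$ be the space of vectors $\theta\in\mathbb R^V$ that vanish at the roots, with the Euclidean norm $\|\nabla\theta\|_2$. Lipschitz constants below refer to this norm. Let $\mathbb T$ be $\Theta$ with coordinates taken modulo $\pi$. For $h\in\mathbb R^U$,

$$2^N\prod_e\cos(h_e+\nabla\theta_e)=\sum_{\xi\in\{\pm1\}^U}e^{i\langle h,\xi\rangle}e^{i\langle\theta,\partial\xi\rangle}.$$

All degrees are even, so all entries of $\partial\xi$ are even. Both sides are therefore functions on $\mathbb T$, and integration over $\mathbb T$ retains exactly the Eulerian orientations. The characteristic function of $X/s$ is thus

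$$\chi(t)=\frac{A(tr)}{A(0)},\qquad A(h)=\int_{\mathbb T}\prod_e\cos(h_e+\nabla\theta_e)\,d\theta .$$

Fix $\varepsilon=1/10$, and let $K_0=\{\theta\in\Theta:\|\theta\|_\infty\le\varepsilon\}$. Let $F(h)$ be the same integral taken over $K_0$. Let $\nu$ be the probability measure on $K_0$ with density $\prod_e\cos(\nabla\theta_e)/F(0)$.

The measure $\nu$ is symmetric about the origin. Since $(-\log\cos)''\ge1$, Fact A.2 applies to it. Thus

$$\mathbb E_\nu e^{f-\mathbb E_\nu f}\le e^{L^2/2}\qquad\text{if $f$ is $L$-Lipschitz on }K_0, \tag{4.1}$$

and, for smooth functions $g_e$,

$$\operatorname{Var}_\nu\sum_eg_e(\nabla\theta_e)\le\mathbb E_\nu\sum_eg_e'(\nabla\theta_e)^2. \tag{4.2}$$

By (2.1), each $\theta_v$ and each $\nabla\theta_e$ is $\sqrt R$-Lipschitz. They have mean zero, so (4.1) gives

$$\nu(|\theta_v|>a)\le2e^{-a^2/(2R)},\qquad \mathbb E_\nu(\nabla\theta_e)^2\le R,\qquad\mathbb E_\nu(\nabla\theta_e)^4\le CR^2. \tag{4.3}$$

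### 4.2. The contribution near the origin

**Lemma 4.2.** *If $|t|\gamma\le\varepsilon$, then*

$$\Big|\frac{F(tr)}{F(0)}-e^{-t^2/2}\Big|\le C(R+\gamma^2)\,|t|\,e^{-t^2/4}.$$

*Proof.* Put $h=tr$. For $|\alpha|\le\varepsilon$ and $|z|\le2\varepsilon$, define

$$g(\alpha,z)=\log\frac{\cos(\alpha+z)}{\cos\alpha\,\cos z}+\alpha z,$$

and let $f(\theta)=\sum_eg(h_e,\nabla\theta_e)$. Since $h$ is a circulation, $\langle h,\nabla\theta\rangle=0$. Hence

$$\frac{F(h)}{F(0)}=\Big(\prod_e\cos h_e\Big)\,\mathbb E_\nu e^f .$$

We have $g(\alpha,z)+g(\alpha,-z)=\log(1-\tan^2\alpha\,\tan^2z)$. By symmetry and (4.3),

$$-Ct^2R\le\mathbb E_\nu f\le0 .$$

Also $\frac{\partial g}{\partial z}=-\int_0^\alpha\tan^2(z+a)\,da$. Its absolute value is at most $|\alpha|/10$, and also at most $C|\alpha|(\alpha^2+z^2)$. Thus $f$ is $(|t|/10)$-Lipschitz, and (4.2) and (4.3) give

$$\operatorname{Var}_\nu f\le Ct^2(t^4\gamma^4+R^2).$$

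Let $f_0=f-\mathbb E_\nu f$. By Cauchy–Schwarz and (4.1),

$$|\mathbb E_\nu e^{f_0}-1|\le\mathbb E_\nu\big[|f_0|e^{|f_0|}\big]\le C|t|(t^2\gamma^2+R)\,e^{t^2/100}.$$

Finally, $\sum_eh_e^4\le t^4\gamma^2$, so $\prod_e\cos h_e$ lies between $(1-Ct^4\gamma^2)e^{-t^2/2}$ and $e^{-t^2/2}$. Multiplying these estimates proves the lemma. ∎

### 4.3. The contribution away from the origin

Put $\delta=\varepsilon/4$. Define the *energy* and the *coarse energy* of a point of $\mathbb T$ by

$$\mathcal E(\theta)=\sum_e\sin^2(\nabla\theta_e),\qquad W(\theta)=\min\{\mathcal E(\theta-\zeta):\zeta\in\Theta,\ \|\zeta\|_\infty\le\delta\}.$$

The coarse energy ignores the small fluctuations that are present at a typical point. We show that points of large coarse energy contribute little within any one cube, and that few cubes are needed to cover the points of bounded coarse energy. Cubes are closed and parallel to the coordinate axes of $\Theta$.

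**Lemma 4.3.** *Suppose $R\log k\le c_0$, with $c_0$ sufficiently small. For every cube $K$ of side $\varepsilon$ and every $h\in\mathbb R^U$,*

$$\int_Ke^{W(\theta)/24}\prod_e|\cos(h_e+\nabla\theta_e)|\,d\theta\le C\,F(0)\,e^{\|h\|_2^2/8}.$$

*Proof.* Let $\theta^*$ minimize $\sum_e\sin^2(h_e+\nabla\theta_e)$ over $K$, and let $E^*$ be the minimum. Put $\alpha=h+\nabla\theta^*$ and $\beta_e=\sin\alpha_e\cos\alpha_e$. Write a point of $K$ as $\theta=\theta^*+\psi$. Then $\psi\in K_0$, and first-order optimality gives $\langle\beta,\nabla\psi\rangle\ge0$.

For $|z|\le2\varepsilon$ we have $\tan^2z\le1/20$. The inequality $|a|\le e^{(a^2-1)/2}$ then gives

$$\frac{|\cos(\alpha_e+z)|}{\cos z}=|\cos\alpha_e-\sin\alpha_e\tan z|\le\exp\Big(-\tfrac{19}{40}\sin^2\alpha_e-\beta_e\tan z\Big).$$

Multiply over all arcs and use the optimality condition. We obtain

$$\prod_e|\cos(h_e+\nabla\theta_e)|\le e^{-\frac{19}{40}E^*+f(\psi)}\prod_e\cos(\nabla\psi_e), \tag{4.4}$$

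where $f(\psi)=\sum_e\beta_e(\nabla\psi_e-\tan\nabla\psi_e)$. On $K_0$, the function $f$ is odd and has Lipschitz constant at most $\|\beta\|_2/20\le\sqrt{E^*}/20$. By (4.1), $\mathbb E_\nu e^{2f}\le e^{E^*/200}$.

Next let

$$D(\psi)=\min\{\|\nabla(\psi-\zeta)\|_2:\zeta\in\Theta,\ \|\zeta\|_\infty\le\delta\}.$$

We have $\nabla(\theta-\zeta)=\alpha-h+\nabla(\psi-\zeta)$, and $|\sin|$ is subadditive. Hence $\sqrt{W(\theta)}\le\sqrt{E^*}+\|h\|_2+D(\psi)$, and so

$$\frac{W(\theta)}{24}\le\frac{E^*+\|h\|_2^2+D(\psi)^2}8. \tag{4.5}$$

The function $D$ is 1-Lipschitz. By (4.3), it vanishes with $\nu$-probability at least $1-2ke^{-\delta^2/(2R)}$, which is at least $1/2$ for small $c_0$. The lower tail bound from (4.1) then gives $\mathbb E_\nu D\le2$. The upper tail bound gives $\nu(D>2+a)\le e^{-a^2/2}$ for $a\geq 0$, and therefore $\mathbb E_\nu e^{D^2/4}\le C$.

Combine (4.4) and (4.5), and enlarge the range of $\psi$ to all of $K_0$. By Cauchy–Schwarz, the integral in the lemma is at most

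$$F(0)\,e^{\|h\|_2^2/8}\,e^{(\frac18-\frac{19}{40})E^*}\big(\mathbb E_\nu e^{2f}\big)^{1/2}\big(\mathbb E_\nu e^{D^2/4}\big)^{1/2}\le CF(0)\,e^{\|h\|_2^2/8}. \qquad ∎$$

The next proof is the usual Gaussian translation argument for the dual Sudakov inequality [18], applied to the vectors $e^{2i\theta}$.

**Lemma 4.4.** *For $j>0$, the set $\{W\le j\}\subseteq\mathbb T$ is covered by at most $2\exp(CjR\log k)$ cubes of side $\varepsilon$. Outside $K_0$ we have $W\ge\sin^2(\delta)/R$.*

*Proof.* Map $\theta\in\mathbb T$ to the complex vector $\hat\theta_v=(e^{2i\theta_v}-1)/2$, which vanishes at the roots. Then

$$\|\nabla\hat\theta\|_2^2=\mathcal E(\theta),\qquad|\hat\theta_v-\hat\theta'_v|=|\sin(\theta_v-\theta'_v)| .$$

If $\theta\notin K_0$ and $\|\zeta\|_\infty\le\delta$, some coordinate of $\theta-\zeta$ is at distance at least $\delta$ from $\pi\mathbb Z$. So (2.1) gives $\sin^2\delta\le R\,\mathcal E(\theta-\zeta)$. This proves the second assertion.

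For the first, put $a=\frac12\sin\delta$ and $\rho^2=a^2/(2R\log(2k))$. Let $Y$ be a complex Gaussian vector that vanishes at the roots and has density proportional to $\exp(-\|\nabla Y\|_2^2/(2\rho^2))$. The real and imaginary parts of $Y_v$ are independent, and by (2.1) their common variance is at most $\rho^2R$. Hence

$$\Pr(|Y_v|\ge a)\le e^{-a^2/(2\rho^2R)}=\frac1{2k},$$

and so $\Pr(\|Y\|_\infty<a)\ge1/2$. This event is symmetric. Translating the density and applying Jensen's inequality gives

$$\Pr(\|Y-\hat\theta\|_\infty<a)\ge\tfrac12e^{-\mathcal E(\theta)/(2\rho^2)}.$$

Take a maximal subset of $\{\mathcal E\le j\}$ whose points are at mutual distance at least $\delta$ in the maximum metric of $\mathbb T$. The corresponding events are disjoint, so this subset has at most $2e^{j/(2\rho^2)}$ points. Every point with $W\le j$ is within $2\delta=\varepsilon/2$ of one of them. Since $k\ge2$, we have $1/(2\rho^2)\le CR\log k$. ∎

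### 4.4. Proof of Theorem 4.1

Divide $\mathbb T\setminus K_0$ according to the integer $j$ with $j-1<W\le j$. By Lemmas 4.3 and 4.4,

$$\frac{|A(tr)-F(tr)|}{F(0)}\le Ce^{t^2/8}\sum_{j\ge\sin^2(\delta)/R}e^{CjR\log k-j/24}\le Ce^{t^2/8-c_1/R}$$

for a constant $c_1>0$, provided $c_0$ is small enough.

Let $T=c_2/(\sqrt R+\gamma)$, where $c_2>0$ is so small that $T\gamma\le\varepsilon$ and $T^2/8\le c_1/(2R)$. If $T<1$ the theorem is trivial. Otherwise, let $|t|\le T$. Since $|\chi(t)|\le1$,

$$\Big|\chi(t)-\frac{F(tr)}{F(0)}\Big|\le\frac{|A(0)-F(0)|+|A(tr)-F(tr)|}{F(0)}\le Ce^{-c_1/(2R)}.$$

Lemma 4.2 and Fact A.3 now give

$$d(X/s)\le\frac CT+C(R+\gamma^2)+CT^2e^{-c_1/(2R)}.$$

We have $T^2\le C/R$, $R\le C$ and $\gamma\le1$. The right side is therefore at most $C(\sqrt R+\gamma)$. ∎

## 5. Lower bounds

In each construction below, the scores sum to zero on every level. Hence $r=y$.

### 5.1. Tightness of the two bounds

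**Theorem 5.1.** *Let $\kappa\ge1$, let $k\ge4$ be even, and let $q$ be a positive multiple of $\kappa+1$. There is a $\kappa$-finely balanced selection on two covariates with $k$ levels, $N=kq$ and $R=k/(4q)$, and there are scores with $\gamma=N^{-1/2}$, such that*

$$d(X/s)\ge c\min\{1,k\gamma\}=c\min\{1,2\sqrt R\},$$

*where $c>0$ is an absolute constant.*

*Proof.* Arrange the levels in a cycle that alternates between the two covariates. Place $q$ samples in the intersection of each two consecutive levels, and treat $pq$ of them. Opposite levels have the largest resistance, namely $k/(4q)$. Give the intersections the scores $+1$ and $-1$ alternately.

In any split, the numbers of treated samples in consecutive intersections add up to $2pq$. So they alternate between $pq+J$ and $pq-J$ for an integer $J$, and $X=kJ$. The distribution function of $X/s$ is therefore constant on $[0,k/s)$. It follows that

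$$d(X/s)\ge\tfrac12\big(\Phi(k/s)-\Phi(0)\big).$$

Since $k/s\ge k\gamma$, the theorem follows. ∎

### 5.2. Small resistance does not suffice when $\kappa\ge2$

**Theorem 5.2.** *Fix $\kappa\ge2$. For every $\ell\ge1$ and every positive multiple $q$ of $\kappa+1$, there is a $\kappa$-finely balanced selection on two covariates with*

$$k=3\ell+1,\qquad N=6q\ell,\qquad R\le3/q,$$

*and there are scores with $\gamma=\sqrt{2/N}$, for which the following holds. If $q\to\infty$ and $\ell/q\to\infty$, then $X/s\to-\infty$ in probability. In particular, $d(X/s)\to1$.*

Here $k/\sqrt N$ has order $\sqrt{\ell/q}$. Letting $\ell/q$ grow slowly makes $k/\sqrt N$ diverge as slowly as desired, while $R\log k\to0$.

*Proof.* A *block* is a $2\times2$ table of level intersections. Each diagonal intersection holds $q$ samples with score $2$. Each off-diagonal intersection holds $2q$ samples with score $-1$. A fraction $p$ of each intersection is treated.

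Take $\ell$ blocks that share one level of covariate 1 and are otherwise disjoint. Every level is within resistance $1/q+1/(2q)$ of the shared level, so $R\le3/q$. Also $\|r\|_2^2=12q\ell$.

Consider a split. In each block, the three private levels force the treated counts to be $pq+J$ on the diagonal and $2pq-J$ off it, for some integer $J$. The shared level is then balanced automatically. Hence $X=6(J_1+\dots+J_\ell)$, where the $J_i$ are independent copies of a variable $J$ with

$$\Pr(J=j)\propto\binom q{pq+j}^2\binom{2q}{2pq-j}^2 .$$

Taking ratios of consecutive probabilities, and summing over $j$, gives

$$\mathbb E\big[((1-p)q-J)^2(2pq-J)^2\big]=\mathbb E\big[(pq+J)^2(2(1-p)q+J)^2\big].$$

There are no boundary terms, because the left expression vanishes at the largest value of $J$ and the right one at the smallest. Factoring the difference of squares yields

$$4wq^2\,\mathbb EJ+(1-2p)q\,\mathbb EJ^2+2\,\mathbb EJ^3=0. \tag{5.1}$$

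Apply (3.10), (3.11) and Lemma 3.3 to a single block, which has four levels. As $q\to\infty$, they show that $\mathbb EJ=O(1)$, that $\operatorname{Var}J=(1+o(1))wq/3$, and that the third cumulant of $J$ is $O(q)$. Thus $\mathbb EJ^3=O(q)$, and (5.1) gives

$$\mathbb EJ\to-\frac{1-2p}{12}.$$

This limit is negative, because $\kappa\ge2$. So the mean of $X/s$, which equals $6\ell\,\mathbb EJ/\sqrt{12wq\ell}$, tends to $-\infty$. Its variance tends to 1. Chebyshev's inequality completes the proof. ∎

For $\kappa=1$ the same construction has $R=O(k/N)$. Theorem 4.1 then gives $d(X/s)\to0$ whenever $k\log k=o(N)$. The two ratios thus behave differently on the same network of levels.

### 5.3. Three covariates

**Theorem 5.3.** *For every $\ell\ge2$ there is a finely balanced selection with $\kappa=1$, three covariates of $\ell$ levels each, and $N=2^{\ell+1}-2$, that has exactly two splits. It has scores with $\gamma=N^{-1/2}$ for which $X/s=\pm\sqrt N$.*

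*Proof.* Put $n=\ell-1$. The treatment samples form groups $D_0,\dots,D_n$ with $|D_i|=2^i$. The control samples form groups $A_i$ and $B_i$, each of size $2^i$, for $0\le i<n$, together with one extra sample.

For $0\le i<n$, level $i$ of the three covariates consists of

$$A_i\cup D_i,\qquad B_i\cup D_i,\qquad A_i\cup B_i\cup D_{i+1},$$

respectively. Each covariate has one last level that holds all remaining samples. For covariate 3, these are $D_0$ and the extra sample. The displayed levels are balanced, and both groups have $2^\ell-1$ samples. So the last levels are balanced too.

For any split, let $a_i,b_i,d_i$ be the number of treated samples minus the number of controls in $A_i,B_i,D_i$. Balance forces $a_i=b_i=-d_i$ and $d_{i+1}=2d_i$. It also forces the extra sample to have the label opposite to that of $D_0$. Since $d_0=\pm1$, we have $d_i=2^id_0$. The split is therefore the original labeling or its complement.

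Give the original treatment samples the score $+1$ and the controls the score $-1$. Then $X=\pm N/2$ and $s=\sqrt N/2$. ∎

In this example, the randomization test reports a one-sided significance level of $1/2$, while the regression test reports $1-\Phi(\sqrt N)$.

Two questions remain open. We do not know whether the factor $\log k$ in the hypothesis of Theorem 4.1 is needed. We also do not know whether an explicit correction of the mean extends that theorem to $\kappa\ge2$.

## Appendix A. Analytic tools

**Fact A.1** (see [27, Section 3]). *Let $\mathcal X\subset\mathbb R^n$ be finite and nonempty. Let $m(\lambda)$ be the mean of the distribution on $\mathcal X$ proportional to $e^{\langle\lambda,x\rangle}$. Then $m$ maps $\mathbb R^n$ onto the relative interior of the convex hull of $\mathcal X$. It is the gradient of a convex function, so $\langle\lambda-\lambda',m(\lambda)-m(\lambda')\rangle\ge0$.*

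**Fact A.2.** *Let $\nu$ be a probability measure on a convex body in a Euclidean space, with density $e^{-V}$, where the Hessian of $V$ is at least the identity. Then $\mathbb E_\nu e^{f-\mathbb E_\nu f}\le e^{L^2/2}$ for every $L$-Lipschitz $f$. For smooth $f$, $\operatorname{Var}_\nu f\le\mathbb E_\nu|\operatorname{grad}f|^2$.*

Both inequalities are classical for the standard Gaussian measure. They pass to $\nu$ because $\nu$ is a 1-Lipschitz image of that measure, by Caffarelli's contraction theorem [4].

The last fact is a variant of Esseen's smoothing inequality [7].

**Fact A.3.** *If $Y$ has characteristic function $\chi$ and $T\ge1$, then, with an absolute constant $C$,*

$$d(Y)\le\frac CT+C\int_{-T}^T\big|\chi(t)-e^{-t^2/2}\big|\min\{T,1/|t|\}\,dt .$$

*Proof.* Let $I\subseteq[-T,T]$ be a closed interval. The Beurling–Selberg construction [26] gives continuous integrable functions $f_-\le\mathbf 1_I\le f_+$ whose Fourier transforms vanish outside $[-T,T]$, with $\|f_\pm-\mathbf 1_I\|_1\le2\pi/T$. On $[-T,T]$, these transforms are bounded by

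$$\min\{2T,2/|t|\}+2\pi/T\le C\min\{T,1/|t|\}.$$

By Fourier inversion, $\Pr(Y\in I)$ differs from the standard normal measure of $I$ by at most the asserted bound. Taking $I=[-T,T]$ controls $\Pr(|Y|>T)$. Taking $I=[-T,a]$ then proves the claim. ∎

## References

[1] Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, *Fractionally log-concave and sector-stable polynomials: counting planar matchings and more*, arXiv:2102.02708.

[2] A. Barvinok and J. A. Hartigan, *The number of graphs and a random graph with a given degree sequence*, arXiv:1003.0356.

[3] E. Bolthausen, *An estimate of the remainder in a combinatorial central limit theorem*, Z. Wahrsch. Verw. Gebiete 66 (1984).

[4] L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys. 214 (2000).

[5] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Math. 85, Springer, 1969.

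[6] P. Csikvári and A. Imolay, *Covers, orientations and factors*, arXiv:1905.06678.

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971, Section XVI.3.

[8] R. M. Foster, *The average impedance of an electrical network*, in Contributions to Applied Mechanics (Reissner Anniversary Volume), 1949.

[9] J. Hájek, *Asymptotic theory of rejective sampling with varying probabilities from a finite population*, Ann. Math. Statist. 35 (1964).

[10] S. M. S. Halkiewicz, *Exact inference in fixed-effect regressions with concentrated identifying variation*, arXiv:2608.04839.

[11] D. S. Hochbaum, A. Levin and X. Rao, *Algorithms and complexity for variants of covariates fine balance*, arXiv:2009.08172.

[12] L. Holst, *Some conditional limit theorems in exponential families*, Ann. Probab. 9 (1981).

[13] M. Isaev, T. Iyer and B. D. McKay, *Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence*, arXiv:1908.01309.

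[14] M. Isaev, B. D. McKay and R.-R. Zhang, *Cumulant expansion for counting Eulerian orientations*, arXiv:2309.15473.

[15] M. Jerrum, A. Sinclair and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM 51 (2004).

[16] M. Michelen and J. Sahasrabudhe, *Central limit theorems and the geometry of polynomials*, arXiv:1908.09020.

[17] M. Mihail and P. Winkler, *On the number of Eulerian orientations of a graph*, Algorithmica 16 (1996).

[18] A. Pajor and N. Tomczak-Jaegermann, *Subspaces of small codimension of finite-dimensional Banach spaces*, Proc. Amer. Math. Soc. 97 (1986). For the translation proof, see M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Section 3.3.

[19] S. D. Pimentel and Y. Huang, *Covariate-adaptive randomization inference in matched designs*, J. Roy. Statist. Soc. Ser. B 86 (2024).

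[20] S. Portnoy, *Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity*, Ann. Statist. 16 (1988).

[21] W. Rogosinski, *Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen*, Math. Z. 35 (1932).

[22] P. R. Rosenbaum, *Conditional permutation tests and the propensity score in observational studies*, J. Amer. Statist. Assoc. 79 (1984).

[23] P. R. Rosenbaum, R. N. Ross and J. H. Silber, *Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer*, J. Amer. Statist. Assoc. 102 (2007).

[24] A. Schrijver, *Bounds on the number of Eulerian orientations*, Combinatorica 3 (1983).

[25] P. Tuvaandorj, *A combinatorial central limit theorem for stratified randomization*, arXiv:2402.14764.

[26] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. 12 (1985).

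[27] M. J. Wainwright and M. I. Jordan, *Graphical models, exponential families, and variational inference*, Found. Trends Mach. Learn. 1 (2008).

[28] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proc. 28th ACM Symposium on Theory of Computing, 1996.
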